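# A Short Proof of Plaskota's Theorem on Optimal Approximation from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a continuous linear operator from a separable Banach space with a centered Gaussian measure to a separable Hilbert space. Its values are to be approximated from $n$ nonadaptively chosen linear functionals of prior variance at most one, observed with independent Gaussian noise of known variances. Plaskota (1993) found the minimal average error and the optimal functionals. We give a short, self-contained proof of his theorem. The lower bound comes from testing the error against explicit random variables that are independent of the data. It needs no conditional measures, no diagonalization of the Gram matrix, and no separate treatment of exact observations.

## 1. Introduction

Let $F$ be a Banach space and $G$ a Hilbert space, both real and separable, and let $S:F\to G$ be linear and continuous. The element $f\in F$ is drawn from a centered Gaussian measure $\mu$ with positive definite correlation operator $C_\mu$. Thus $F^*$ carries the inner product
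$$\langle L,L'\rangle_\mu=L(C_\mu L')=\mathbb E\,[(Lf)(L'f)].$$
By *information* we mean a list $N=[L_1,\dots,L_n]$ of functionals in $F^*$ with $\|L_i\|_\mu\le1$. It produces the data
$$z_i=L_if+\sigma_i\varepsilon_i,\qquad 1\le i\le n,$$
where the numbers $\sigma_i\ge0$ are known and the $\varepsilon_i$ are standard normal, independent of each other and of $f$. A measurable map $\phi:\mathbb R^n\to G$ has error
$$e(\phi,N,\sigma)=\big(\mathbb E\,\|Sf-\phi(z)\|^2\big)^{1/2}.$$
Put $r(N,\sigma)=\inf_\phi e(\phi,N,\sigma)$ and $r(\sigma)=\inf_N r(N,\sigma)$. Information attaining the last infimum is called *optimal*.

Plaskota determined $r(\sigma)$ and optimal information, first for equal $\sigma_i$ [9] and then in general [10, Theorem 3.1]; see also [11, Section 3.8] and the application in [12]. The proof in [10] starts from the conditional measure on $F$ and rewrites its correlation operator in an eigenbasis of the weighted Gram matrix of the $L_i$. It bounds the resulting trace by a weighted form of Ky Fan's inequality [4], and constrains the eigenvalues of the Gram matrix by Schur's majorization inequalities. Exact observations then require a second conditioning and eigenvalue interlacing. We know of no earlier proof by a different route. Recent work on a related design problem [7] also goes through eigenvalue inequalities.

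We replace this chain by one splitting of vectors (Lemma 2.1) and a first-derivative test. The splitting is given by a formula and is checked with the inequalities of Bessel and Cauchy–Schwarz. It yields random variables that are close to the coordinates of $Sf$ but independent of the data, and these bound the error of every $\phi$ from below. No matrix is inverted or diagonalized, and the only eigenvalues that occur are those in the statement of the theorem.

Several ingredients are borrowed. Integration over nested projections is the usual layer-cake device, and the dimension count in Lemma 2.1 is the elementary fact behind Ky Fan's inequality. The quantities $(s_i-c_i)_+$ in that lemma also occur in weighted thresholding of singular values [5]. Lemma 2.2 is a form of Horn's theorem [6], needed in [10] as well. We prove it by the known plane rotation argument of [3]; compare [2]. The choice of thresholds is an instance of the duality for isotonic regression [1]. Our contribution is the splitting and its use for the lower bound.

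Section 2 contains the two lemmas, and Section 3 the theorem and its proof. Section 4, which is not needed for that proof, reads off closed formulas from it.

## 2. Auxiliary Lemmas

We write $x_+=\max\{x,0\}$. In the first lemma, $J$ is a finite or infinite initial segment of the positive integers.

**Lemma 2.1.** *Let $K_j\in F^*$, $j\in J$, be $\mu$-orthonormal, and let $\|L_i\|_\mu\le1$ for $1\le i\le n$. Let $s_1\ge s_2\ge\dots\ge0$ and $0\le c_1\le\dots\le c_n$. Then there are $A_j,B_j\in F^*$ with $A_j+B_j=s_jK_j$ such that*
$$\sum_{j\in J}\langle B_j,L_i\rangle_\mu^2\le c_i^2,\qquad 1\le i\le n, \tag{2.1}$$
$$\sum_{j\in J}\|A_j\|_\mu^2\le\sum_{i=1}^n(s_i-c_i)_+^2. \tag{2.2}$$

*Proof.* Let $Q_t$ be the $\mu$-orthogonal projection onto $\operatorname{span}\{L_i:c_i<t\}$, and set
$$A_j=\int_0^{s_j}Q_tK_j\,dt,\qquad B_j=\int_0^{s_j}(K_j-Q_tK_j)\,dt.$$
These integrals are finite sums, since $Q_t$ is a step function of $t$.

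We have $\langle B_j,L_i\rangle_\mu=\int_0^{s_j}\langle K_j,L_i-Q_tL_i\rangle_\mu\,dt$, and the integrand vanishes for $t>c_i$. By the Cauchy–Schwarz and Bessel inequalities,
$$\sum_{j\in J}\langle B_j,L_i\rangle_\mu^2\le c_i\int_0^{c_i}\sum_{j\in J}\langle K_j,L_i-Q_tL_i\rangle_\mu^2\,dt\le c_i^2 .$$

Next, $Q_uQ_t=Q_t$ for $t<u$, so $\langle Q_tK_j,Q_uK_j\rangle_\mu=\|Q_tK_j\|_\mu^2$ and
$$\sum_{j\in J}\|A_j\|_\mu^2=2\iint_{0<t<u}\ \sum_{j\in J:\,s_j>u}\|Q_tK_j\|_\mu^2\,dt\,du.$$
The inner sum is at most $\#\{j:s_j>u\}$, because each term is at most one. It is also at most $\operatorname{rank}Q_t\le\#\{i\le n:c_i<t\}$, by Bessel's inequality applied to each vector of an orthonormal basis of the range of $Q_t$. Both index sets are initial segments, so the smaller one is their intersection. The inner sum is therefore at most $\#\{i\le n:c_i<t<u<s_i\}$. The triangle $c_i<t<u<s_i$ has area $(s_i-c_i)_+^2/2$, which gives (2.2). ∎

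**Lemma 2.2.** *Let $\beta_1\ge\dots\ge\beta_m\ge0$ and $\eta_1,\dots,\eta_m\ge0$ satisfy*
$$\sum_{i\ge k}\eta_i\le\sum_{i\ge k}\beta_i\quad(1\le k\le m),\qquad\text{with equality for }k=1. \tag{2.3}$$
*Then there is a real $m\times m$ matrix $W$ with $W^TW=\operatorname{diag}(\eta_i)$ whose $i$th row has squared length $\beta_i$ for every $i$.*

*Proof.* Start with $W=\operatorname{diag}(\sqrt{\eta_i})$. We correct the squared row lengths $b_i$ one at a time, keeping $W^TW$ fixed and keeping (2.3) true with $b$ in place of $\eta$.

If $b\ne\beta$, let $p$ be the last index with $b_p>\beta_p$. By (2.3) with $k=p$, there is $q>p$ with $b_q<\beta_q$. Thus $b_p>\beta_p\ge\beta_q>b_q$. Replace the rows $w_p,w_q$ by
$$w_p\cos\theta+w_q\sin\theta,\qquad w_q\cos\theta-w_p\sin\theta.$$
This preserves $W^TW$ and $b_p+b_q$, and at $\theta=\pi/2$ it exchanges $b_p$ and $b_q$. Hence there is a first $\theta>0$ at which $b_p=\beta_p$ or $b_q=\beta_q$. Stop there. We still have $b_i\le\beta_i$ for all $i>p$, so (2.3) holds for $k>p$, and the sums with $k\le p$ have not changed. At least one more row now has the required length, so the process ends. ∎

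## 3. Main Result

Order the observations so that
$$0=\sigma_1=\dots=\sigma_{n_0}<\sigma_{n_0+1}\le\dots\le\sigma_n,$$
where $n_0=0$ is allowed. Put $I=\{n_0+1,\dots,n\}$ and $\beta_i=\sigma_i^{-2}$ for $i\in I$.

The correlation operator $C_\nu=SC_\mu S^*$ of the Gaussian element $Sf$ is nonnegative and has finite trace. Let $\lambda_j$, $j\in J$, be its positive eigenvalues in nonincreasing order, with orthonormal eigenvectors $\xi_j$. Set
$$s_j=\sqrt{\lambda_j},\qquad K_j=s_j^{-1}\langle S(\cdot),\xi_j\rangle,\qquad j\in J,$$
and let $\lambda_j=s_j=0$, $K_j=0$ for positive integers $j\notin J$. The $K_j$, $j\in J$, are $\mu$-orthonormal, since $\langle K_i,K_j\rangle_\mu=\langle C_\nu\xi_i,\xi_j\rangle/(s_is_j)$. The coordinates of $Sf$ along $\ker C_\nu$ have variance zero, so almost surely
$$Sf=\sum_{j\in J}s_j(K_jf)\,\xi_j. \tag{3.1}$$

As in [10], we assume that $n_0<n$ and $\lambda_{n_0+1}>0$. The two remaining cases are covered in a remark after the proof.

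**Problem (MP).** *Minimize*
$$\Omega(\eta)=\sum_{i\in I}\frac{\lambda_i}{1+\eta_i}$$
*over nonnegative vectors $\eta=(\eta_i)_{i\in I}$ such that*
$$\sum_{i=k}^n\eta_i\le\sum_{i=k}^n\beta_i\quad(k\in I),\qquad\text{with equality for }k=n_0+1. \tag{3.2}$$

The feasible set is compact and contains $\beta$, so a solution exists.

**Theorem 3.1** (Plaskota [10]). *Under the above assumptions, let $\eta^*$ solve* (MP). *Then*
$$r(\sigma)^2=\Omega(\eta^*)+\sum_{j>n}\lambda_j .$$
*There is a matrix $W=(w_{ij})_{i,j\in I}$ with $W^TW=\operatorname{diag}(\eta_i^*)$ and $\sum_jw_{ij}^2=\beta_i$ for $i\in I$. For every such matrix, the information*
$$N^*=[K_1,\dots,K_{n_0},L^*_{n_0+1},\dots,L^*_n],\qquad L_i^*=\sigma_i\sum_{j\in I}w_{ij}K_j,$$
*is optimal.*

*Proof.* There are three steps.

*Step 1. A lower bound for any thresholds.* On the cone $\mathcal C=\{0\le c_{n_0+1}\le\dots\le c_n\}$ define
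$$\Psi(c)=\sum_{i\in I}\big[(s_i-c_i)_+^2+\beta_ic_i^2\big].$$
Fix $c\in\mathcal C$, information $N$, and a map $\phi$ with finite error. Put $c_i=0$ for $i\le n_0$, take $A_j,B_j$ from Lemma 2.1, and define
$$v_j=B_jf-\sum_{i\in I}\sigma_i^{-1}\langle B_j,L_i\rangle_\mu\,\varepsilon_i,\qquad j\in J.$$
Then $\mathbb E\,v_jz_i=0$ for all $i$. For $i\in I$ the contributions of $f$ and $\varepsilon_i$ cancel, and for $i\le n_0$ we have $\langle B_j,L_i\rangle_\mu=0$ by (2.1). Since $(v_j,z)$ is a centered Gaussian vector, $v_j$ is independent of $z$.

Let $x_j=s_jK_jf$ and $\phi_j=\langle\phi(z),\xi_j\rangle$. Then $\mathbb E\,\phi_jv_j=0$, so expanding $\mathbb E(x_j-\phi_j-v_j)^2\ge0$ gives
$$\begin{aligned}
\mathbb E(x_j-\phi_j)^2&\ge2\,\mathbb E\,x_jv_j-\mathbb E\,v_j^2=\lambda_j-\mathbb E(x_j-v_j)^2\\
&=\lambda_j-\|A_j\|_\mu^2-\sum_{i\in I}\beta_i\langle B_j,L_i\rangle_\mu^2 .
\end{aligned}$$
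Sum over $j\in J$ and apply (2.1) and (2.2). As $(s_i-c_i)_+^2=\lambda_i$ for $i\le n_0$, we obtain
$$e(\phi,N,\sigma)^2\ge\sum_{j>n_0}\lambda_j-\Psi(c). \tag{3.3}$$

*Step 2. The best thresholds.* The function $\Psi$ is continuous and tends to infinity with $\|c\|$, so it has a minimizer $c$ on $\mathcal C$. All its coordinates are positive. Otherwise $c_{n_0+1}=0$, and raising every zero coordinate to a small $\delta>0$ would change $\Psi$ by at most $-2s_{n_0+1}\delta+O(\delta^2)<0$. Define
$$\eta_i=(s_i/c_i-1)_+,\qquad i\in I. \tag{3.4}$$

Regard $\Psi$ as a function of the variables $a_i=c_i^2$, which range over the same cone. Near the minimizer it is continuously differentiable, and at the minimizer
$$\partial\Psi/\partial a_i=\beta_i-\eta_i .$$
Adding $\delta>0$ to each of $a_k,\dots,a_n$ keeps us in the cone. For $k=n_0+1$, a small negative $\delta$ is also allowed. Minimality therefore shows that $\eta$ satisfies (3.2).

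We may also multiply all the $a_i$ by $1\pm\delta$, which gives $\sum_{i\in I}\beta_ic_i^2=\sum_{i\in I}\eta_ic_i^2$. Now $(s_i-c_i)_+=c_i\eta_i$, and $c_i=s_i/(1+\eta_i)$ whenever $\eta_i>0$. Hence
$$\Psi(c)=\sum_{i\in I}c_i^2\eta_i(1+\eta_i)=\sum_{i\in I}\frac{\lambda_i\eta_i}{1+\eta_i}=\sum_{i\in I}\lambda_i-\Omega(\eta).$$
Substitution in (3.3) yields
$$r(\sigma)^2\ge\Omega(\eta)+\sum_{j>n}\lambda_j\ge\Omega(\eta^*)+\sum_{j>n}\lambda_j. \tag{3.5}$$

*Step 3. The bound is attained.* A matrix $W$ exists by Lemma 2.2. For any such matrix $\|L_i^*\|_\mu^2\le\sigma_i^2\beta_i=1$, so $N^*$ is admissible. From its data form
$$y_j=z_j\quad(j\le n_0),\qquad y_j=\frac1{1+\eta_j^*}\sum_{i\in I}w_{ij}\frac{z_i}{\sigma_i}\quad(j\in I),$$
and let $\phi(z)=\sum_{j\in J,\,j\le n}s_jy_j\xi_j$. For $j\le n_0$ we have $y_j=K_jf$. For $j\in I\cap J$, the identity $W^TW=\operatorname{diag}(\eta_i^*)$ gives
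$$K_jf-y_j=\frac{K_jf-\sum_{i\in I}w_{ij}\varepsilon_i}{1+\eta_j^*},\qquad\text{so}\qquad\mathbb E(K_jf-y_j)^2=\frac1{1+\eta_j^*}.$$
By (3.1), $e(\phi,N^*,\sigma)^2=\Omega(\eta^*)+\sum_{j>n}\lambda_j$. Together with (3.5), this proves the theorem. ∎

*Remark.* If $n_0=n$, Steps 1 and 3 apply with $I$ empty and give $r(0)^2=\sum_{j>n}\lambda_j$. If $\lambda_{n_0+1}=0$, Step 3 gives error zero. So the theorem also holds in these two cases.

## 4. Explicit Formulas for $\eta^*$ and $r(\sigma)$

By Step 3, both inequalities in (3.5) are equalities. The vector (3.4) therefore solves (MP), and it only remains to compute the thresholds. They are given by the classical max–min formula of isotonic regression (see, e.g., [8]), whose short proof we include. This is an alternative to the recursive description in [10, Section 4]. For $p\le q$ in $I$, put
$$\gamma(p,q)=\max_{p\le k\le q}\ \frac{s_p+\dots+s_k}{(k-p+1)+\beta_p+\dots+\beta_q}.$$

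**Theorem 4.1.** *Suppose that $n_0<n$ and $\lambda_{n_0+1}>0$. The minimizer of $\Psi$ on $\mathcal C$ is*
$$c_i=\max_{n_0<p\le i}\ \min_{i\le q\le n}\gamma(p,q),\qquad i\in I.$$
*The vector $\eta_i^*=(s_i/c_i-1)_+$ solves* (MP), *and*
$$r(\sigma)^2=\sum_{i\in I}s_i\min\{s_i,c_i\}+\sum_{j>n}\lambda_j .$$

*Proof.* The $j$th term of $\Psi$ has derivative $2h_j$, where $h_j(t)=\beta_jt-(s_j-t)_+$ is strictly increasing. Since the $s_j$ are nonincreasing, $\sum_{j=p}^q(s_j-t)_+$ is the largest of the sums $\sum_{j=p}^k(s_j-t)$ with $p-1\le k\le q$. It follows that $\gamma(p,q)$ is the unique zero of $h_p+\dots+h_q$.

Let $c$ be a minimizer, so that all $c_j>0$ by Step 2. Fix $i\in I$, and let $\{a,\dots,b\}=\{j\in I:c_j=c_i\}$. For $q\ge i$ we may lower $c_a,\dots,c_q$ by a small common amount without leaving $\mathcal C$. For $p\le i$ we may likewise raise $c_p,\dots,c_b$. Minimality and monotonicity give
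$$\sum_{j=a}^qh_j(c_i)\le\sum_{j=a}^qh_j(c_j)\le0\le\sum_{j=p}^bh_j(c_j)\le\sum_{j=p}^bh_j(c_i).$$
Thus $\gamma(p,b)\le c_i\le\gamma(a,q)$ for all $p\le i\le q$ in $I$, which proves the formula for $c_i$. We have already seen that (3.4) solves (MP). Finally, $\lambda_i/(1+\eta_i^*)=s_i\min\{s_i,c_i\}$, so the formula for $r(\sigma)$ follows from Theorem 3.1. ∎
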